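# An Exchange Method with Boundedly Many Constraints for Faithfully Convex Semi-Infinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Wu, and López proved that an exchange method which adds any η-violated constraint and keeps only those with positive multipliers terminates if the objective or all the constraints are strictly convex. We keep their adding rule and change the dropping rule. The new rule has no parameters and retains at most $n^2$ indices in dimension $n$. With subproblems solved exactly and ties broken lexicographically, the method terminates for every level-bounded convex objective when the constraints are faithfully convex. This class contains all strictly convex, convex quadratic, and real analytic convex functions. For polynomial constraints of fixed degree in fixed dimension, the iteration count is polynomial in $1/\eta$. A second rule, which is not explicit, retains only $3n$ indices. For general convex constraints and $n\ge3$, we show that the number of indices a dropping rule must retain, in order to terminate for every choice of η-violated indices, is $\Theta(\eta^{-(n-2)/2})$ in the worst case. It is unbounded even for $C^\infty$ data.

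**Key words.** convex semi-infinite programming, exchange methods, dropping rules, faithful convexity, Helly's theorem

**AMS subject classifications.** 90C34, 90C25, 65K05

## 1. Introduction

We consider the semi-infinite program

$$(\mathrm P)\qquad \min\ f(x)\quad\text{s.t.}\quad x\in X,\qquad g(x,s)\le0\ \ \forall s\in\Omega,$$

where $\Omega\subset\mathbb R^p$ is compact. The set $X$ collects the constraints that are never dropped, and these are not counted among the retained indices. The following conditions are in force throughout.

**Assumption A.**

(i) $X\subset\mathbb R^n$ is closed and convex, and (P) is feasible.

(ii) $f:\mathbb R^n\to\mathbb R$ is convex and level bounded on $X$.

(iii) $g$ is continuous on $\mathbb R^n\times\Omega$, and each $g(\cdot,s)$ is convex.

An exchange method solves (P) with $\Omega$ replaced by a finite set, adds a violated index, and discards some old ones. Zhang, Wu, and López [14] fix $\eta>0$ and add any index violated by more than $\eta$. Apart from a permanent set $\Omega_0$, which corresponds to our $X$, they keep only the indices with positive multipliers. Their Theorem 3.1 gives finite termination for smooth data with a Slater point in two cases. In the first, $f$ is strictly convex. In the second, every $g(\cdot,s)$ is strictly convex and the first iteration retains an index outside $\Omega_0$.

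Conditions of this kind go back to Topkis [13] and Blankenship and Falk [3], and they persist in recent work. Schmid and Poursanidis [12] assume a strictly convex objective, and Oustry and Cerulli [9] obtain rates for a strongly convex one. There are three established ways around them. One can add a regularizing or proximal term [8, 2], which changes the objective of the subproblems. One can postpone deletions until enough progress has been made [5, 6], which by itself does not bound the subproblem size independently of $\eta$. For suprema of affine functions, one can use the nested references of Laurent and Carasso [7].

We ask whether the original objective and the original nonlinear constraints can be used in subproblems whose size depends only on $n$. Following Rockafellar [11], call a convex function *faithfully convex* if, whenever it is affine on a nondegenerate segment, it is affine on the line through that segment. Strictly convex functions and real analytic convex functions have this property. Our results are as follows.

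- Theorem 3.1 weakens strict convexity of the constraints in [14] to faithful convexity, and requires neither differentiability nor a Slater point. The adding rule is unchanged, ties are broken lexicographically, and at most $n^2$ indices are retained.
- The dropping rule has to change: that of [14] can run forever with convex quadratic constraints, even if all subproblems have unique solutions (Example 1).
- For faithfully convex constraints, $3n$ indices suffice, by a rule that is not explicit (Theorem 4.1).
- For general convex constraints and $n\ge3$, the worst-case number of indices needed is of exact order $\eta^{-(n-2)/2}$ (Theorem 4.2).

We have not found these bounds in the literature. Arranging the retained indices in nested layers is in the spirit of [7]. The use of Helly's theorem to obtain small bases is standard [1], and the upper bound in Theorem 4.2 uses Dudley's construction [4].

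Section 2 describes the algorithm, and section 3 proves termination. Section 4 contains examples and the bounds on the number of retained indices. Section 5 concludes.

## 2. Algorithm description

Let $f^*$ be the optimal value of (P), and put $Q=\{x\in X: f(x)\le f^*\}$. This set is compact and convex. Let $\mathbb B$ be the closed Euclidean unit ball. Fix $D>0$ with $D\ge\operatorname{diam}Q$, and a common Lipschitz constant $L>0$ for the functions $g(\cdot,s)$ on $Q+D\mathbb B$. Such a constant exists because these functions are convex and uniformly bounded on compact sets. The algorithm uses none of these quantities.

For finite $E\subset\Omega$, define

$$F(E)=\{x\in X: g(x,s)\le0\ \ \forall s\in E\},\qquad P(E):\ \min\{f(x):x\in F(E)\}.$$

Write $x\prec y$ if $(f(x),x_1,\dots,x_n)$ is lexicographically smaller than $(f(y),y_1,\dots,y_n)$. By compactness, $F(E)$ has a $\prec$-least point $x(E)$. It solves $P(E)$ and lies in $Q$. If $P(E)$ has a unique solution, no tie-breaking is involved.

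**Proposition 2.1.**

(a) *If $y\prec x$ and $y'\preceq x$, then $\lambda y+(1-\lambda)y'\prec x$ for $0<\lambda\le1$.*

(b) *Every finite $E$ has a subset $B$, called a basis, with $|B|\le n$ and $x(B)=x(E)$.*

*Proof.* (a) By convexity, the value of $f$ at the combination is smaller than $f(x)$ unless $f(y)=f(y')=f(x)$. In that case the claim follows from the lexicographic order of the coordinates.

(b) The convex set $\{y\in X:y\prec x(E)\}$ and the sets $\{g(\cdot,s)\le0\}$, $s\in E$, have no common point. By Helly's theorem, some subfamily of at most $n+1$ of them has no common point. It includes the first set, because the others all contain $x(E)$. Let $B$ index its remaining members. ∎

The algorithm stores its indices in disjoint *layers* $S_1,\dots,S_m$, where $m\le n$. Each stored index $s$ carries a *witness* $y(s)$, the iterate at which it was last added.

**Algorithm 2.1.**

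*Step 0.* Choose $\eta>0$. Set $m=0$, $E_0=\emptyset$, $x^0=x(\emptyset)$, and $k=0$.

*Step 1.* Find any $s^k\in\Omega$ with $g(x^k,s^k)>\eta$. If there is none, STOP. Otherwise set $y(s^k)=x^k$ and $\bar E_{k+1}=E_k\cup\{s^k\}$.

*Step 2.* Compute $x^{k+1}=x(\bar E_{k+1})$ and a basis $B$ of $\bar E_{k+1}$.

*Step 3.* If $m<n$, set $i=m+1$. If $m=n$, then for $j=1,\dots,n$ let $z_j$ be the average of the list

$$W_j=\big(x^{k+1},\ x^k,\ y(s)\text{ for }s\in S_{j+1}\cup\dots\cup S_n\big),$$

put $\sigma_j=-\max_{s\in S_j}g(z_j,s)$, and choose $i$ with $\sigma_i=\max_j\sigma_j$.

*Step 4.* Delete all layers numbered $i$ or higher. Set

$$S_i=B\setminus(S_1\cup\dots\cup S_{i-1}),\qquad m=i,\qquad E_{k+1}=S_1\cup\dots\cup S_i.$$

Increase $k$ by one and return to Step 1.

We make three comments.

- Each layer has at most $n$ elements. Hence $|E_k|\le n^2$, and no subproblem has more than $n^2+1$ indices.
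- Step 3 costs at most $n^2$ evaluations of $g$. It selects the layer that is most slack at an average of points generated after that layer.
- If $f$ is strictly convex and $P(\bar E_{k+1})$ has a multiplier vector with at most $n$ positive entries, its support is a basis. This is the set retained in [14].

We say that iteration $k$ *writes* layer $i$, and we call $p_i=x^{k+1}$ the *starting point* of this layer. The starting point of the run is $p_0=x^0$.

**Proposition 2.2.** *We have $x^k=x(E_k)$, $x^k\prec x^{k+1}$, and $\|x^{k+1}-x^k\|>\eta/L$. All layers are nonempty. As long as layer $j$ has not been deleted, the following hold:*

(a) *$p_j=x(S_1\cup\dots\cup S_j)$;*

(b) *every iterate from $p_j$ onward lies in $F(S_1\cup\dots\cup S_j)$;*

(c) *the witness of each index in a later layer is one of these iterates.*

*Proof.* The inclusions $B\subset E_{k+1}\subset\bar E_{k+1}$ give $x(E_{k+1})=x^{k+1}$, and hence (a). We have $g(x^k,s^k)>\eta$ and $g(x^{k+1},s^k)\le0$, which gives the distance bound. Since $x^{k+1}\in F(E_k)$, it follows that $x^k\prec x^{k+1}$. Therefore $B\not\subset E_k$, and the new layer contains $s^k$.

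Immediately after layer $j$ is written, the retained set is exactly $S_1\cup\dots\cup S_j$. These indices occur in every subproblem until the layer is deleted, which proves (b). Any other retained index was added afterward, which proves (c). ∎

## 3. Convergence analysis

We shall use the following consequence of the definition. If a faithfully convex function vanishes on a convex set, it vanishes on the affine hull of that set. Indeed, a line joining a relative interior point to another point of the affine hull meets the set in a nondegenerate segment.

The first lemma limits how many constraints can be nearly zero on successively larger simplices.

**Lemma 3.1.** *Suppose that every $g(\cdot,s)$ is faithfully convex. There is $\varepsilon>0$ for which no points $u_0,\dots,u_{n+1}\in Q$ and indices $t_1,\dots,t_n\in\Omega$ satisfy $\|u_1-u_0\|\ge\eta/L$ and*

$$|g(\cdot,t_r)|\le\varepsilon\ \text{ on }\operatorname{conv}\{u_0,\dots,u_r\},\qquad g(u_{r+1},t_r)\ge\eta\qquad(1\le r\le n).\tag{3.1}$$

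*If every $g(\cdot,s)$ is a polynomial of degree at most $q$, one may take*

$$\varepsilon=\frac\eta2\big(4(1+\kappa)^n\big)^{-q},\qquad \kappa=\frac{2LD}{\eta}.\tag{3.2}$$

*Proof.* Write $\Lambda_r=\operatorname{aff}\{u_0,\dots,u_r\}$. If such configurations existed for all $\varepsilon>0$, compactness would give one with $\varepsilon=0$. Then $g(\cdot,t_r)$ vanishes on $\Lambda_r$, so $u_{r+1}\notin\Lambda_r$. Since also $u_1\ne u_0$, we obtain $n+2$ affinely independent points in $\mathbb R^n$, which is impossible.

Now let the constraints be polynomials, and suppose that a configuration exists for the value (3.2). We prove two statements by induction on $r=0,\dots,n$:

1. Every $e\in\Lambda_r-u_0$ equals $\sum_{l=1}^r c_l(u_l-u_0)$ with $\sum_l|c_l|\le((1+\kappa)^r-1)\|e\|/D$.
2. $\operatorname{dist}(u_{r+1},\Lambda_r)\ge\eta/(2L)=D/\kappa$.

Both hold for $r=0$. Assume them for $r-1$. Taking components orthogonal to $\Lambda_{r-1}$ gives $|c_r|\le\kappa\|e\|/D$. The vector $e-c_r(u_r-u_0)$ lies in $\Lambda_{r-1}-u_0$ and has norm at most $(1+\kappa)\|e\|$. Statement 1 for $r$ follows.

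Let $y$ be the projection of $u_{r+1}$ onto $\Lambda_r$. Since $\|y-u_0\|\le D$, the absolute values of its barycentric coordinates have a sum $\beta\le2(1+\kappa)^n$. Grouping the coordinates by sign gives

$$y=\frac{a+b}2+\beta\,\frac{a-b}2,\qquad a,b\in\operatorname{conv}\{u_0,\dots,u_r\}.$$

By Chebyshev's inequality, a polynomial of degree at most $q$ that is bounded by $\varepsilon$ on $[-1,1]$ has modulus at most $\varepsilon(2\beta)^q$ at $\beta\ge1$. Hence $|g(y,t_r)|\le\eta/2$. Statement 2 now follows from (3.1) and the Lipschitz bound.

Statement 2 for all $r$ again yields $n+2$ affinely independent points, a contradiction. ∎

**Lemma 3.2.** *Let the constraints be faithfully convex, let $\varepsilon$ be as in Lemma 3.1, and put $\theta=\varepsilon/(n^2+1)$. Whenever $m=n$ in Step 3, the selected layer has $\sigma_i>\theta$.*

*Proof.* Suppose that $\sigma_j\le\theta$ for every $j$, and let $s_j\in S_j$ attain the maximum defining $\sigma_j$. By Proposition 2.2, $g(\cdot,s_j)\le0$ on $\operatorname{conv}W_j$.

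The list $W_j$ has $N\le n^2+1$ entries. For any $y\in\operatorname{conv}W_j$, its average can be written as $z_j=y/N+(1-1/N)y'$ with $y'\in\operatorname{conv}W_j$. Convexity gives

$$-\theta\le g(z_j,s_j)\le g(y,s_j)/N.$$

Thus $|g(\cdot,s_j)|\le\varepsilon$ on $\operatorname{conv}W_j$.

Set $u_0=x^{k+1}$ and $u_1=x^k$. For $r=1,\dots,n$, set $t_r=s_{n+1-r}$ and $u_{r+1}=y(t_r)$. The points $u_0,\dots,u_r$ belong to $W_{n+1-r}$, so (3.1) holds. Also $\|u_1-u_0\|>\eta/L$. This contradicts Lemma 3.1. ∎

**Theorem 3.1.** *Under Assumption A, Algorithm 2.1 terminates for every choice of indices in Step 1 if either*

(i) *$f$ is strictly convex, or*

(ii) *$g(\cdot,s)$ is faithfully convex for every $s\in\Omega$.*

*In case (ii), with $\theta$ from Lemma 3.2, the number of iterations is at most*

$$2\,(2+2LD/\theta)^{n^2}.\tag{3.3}$$

*If the constraints are convex polynomials of degree at most $q$, it is at most $C_{n,q}(1+2LD/\eta)^{n^2(nq+1)}$, where $C_{n,q}$ depends only on $n$ and $q$.*

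*Proof.* Case (i) is the classical argument, included for completeness. The midpoint of $x^k$ and $x^{k+1}$ lies in $F(E_k)$, so

$$f(x^{k+1})-f(x^k)\ge f(x^k)+f(x^{k+1})-2f\Big(\frac{x^k+x^{k+1}}2\Big).$$

The right side has a positive lower bound over pairs in $Q$ at distance at least $\eta/L$. Since $f(x^k)\le f^*$, the run is finite.

Assume (ii). Fix $i$, and consider a stretch of iterations during which $S_1,\dots,S_{i-1}$ exist and are not rewritten. Put $A=S_1\cup\dots\cup S_{i-1}$. After its creation, layer $i$ is rewritten at iterations $k_1<k_2<\cdots$ of this stretch, each of which has $m=n$. Let $z^{(b)}$ be the point $z_i$ used at iteration $k_b$. It is an average of iterates, so it lies in $Q$. By Propositions 2.1(a) and 2.2,

$$z^{(b)}\in F(A),\qquad z^{(b)}\prec x^{k_b+1}.$$

Take $a<b$. The layer $S_i$ examined at iteration $k_b$ was written at iteration $k_{b-1}$. Hence

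$$z^{(a)}\prec x^{k_a+1}\preceq x^{k_{b-1}+1}=x(A\cup S_i).$$

Since $z^{(a)}\in F(A)$, some $s\in S_i$ must satisfy $g(z^{(a)},s)>0$. On the other hand, Lemma 3.2 gives $g(z^{(b)},s)<-\theta$. Therefore

$$\|z^{(a)}-z^{(b)}\|>\theta/L.$$

By comparison of volumes, $Q$ contains at most $(1+2LD/\theta)^n$ points with this separation. Including its creation, layer $i$ is thus written at most $M=(2+2LD/\theta)^n$ times in the stretch.

There is one stretch for layer 1, and at most one stretch for layer $i>1$ per writing of layer $i-1$. By induction, layer $i$ is written at most $M^i$ times in all. Each iteration writes exactly one layer, so there are at most $M+\dots+M^n\le2M^n$ iterations. This is (3.3). Substituting (3.2) gives the last assertion. ∎

*Remark 3.1.* The final iterate $x_\eta$ satisfies $f(x_\eta)\le f^*$ and $g(x_\eta,s)\le\eta$ for all $s\in\Omega$. As in [14, Theorem 3.2], every accumulation point as $\eta\downarrow0$ therefore solves (P). If some $\hat x\in X$ has $g(\hat x,\cdot)\le-\rho<0$, then $(\rho x_\eta+\eta\hat x)/(\rho+\eta)$ is feasible. This yields the usual estimate

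$$0\le f^*-f(x_\eta)\le\frac\eta\rho\,\big(f(\hat x)-f^*\big).$$

## 4. Examples and the number of retained indices

### 4.1. Two examples

*Example 1 (positive multipliers are not enough).* Let $x=(u,z)\in\mathbb R^2\times\mathbb R$, $f(x)=z$, and $X=\{\|u\|\le2,\ |z|\le10\}$. Let $a_j$, with $j$ taken modulo 3, be the vertices of an equilateral triangle with unit sides centered at the origin. Let $\ell_j$ be the affine function that vanishes at $a_j,a_{j+1}$ and equals 1 at $a_{j+2}$. For $t\in[0,1]$, set

$$g(x,(j,t))=\ell_j(u)^2+t\big(\|u-a_j\|^2-2\big)-z.$$

These constraints are convex quadratics, and $(0,5)$ is a Slater point.

Put $t_k=3^{-k}$. With the single index $(k,t_k)$, the unique solution is $x^k=(a_k,-2t_k)$. The index $(k+1,t_{k+1})$ is violated there by more than 1. After it is added, the unique solution is $x^{k+1}$, where the old constraint has value $-t_k/3<0$. The old index therefore has multiplier zero and is dropped by the rule of [14]. Started from the index $(0,1)$, that method has an infinite run for every $\eta\le1$. Algorithm 2.1 terminates by Theorem 3.1(ii).

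*Example 2 (complex approximation and filter design).* Sections 4.2 and 4.3 of [14] minimize $\gamma$ subject to constraints of the form

$$w(s)^2\Big|h(s)-\sum_jx_j\varphi_j(s)\Big|^2-\gamma\le0.$$

They are treated there as strictly convex. They are affine in $\gamma$, however, so the termination theorem of [14] does not cover them. For continuous $w,h,\varphi_j$, take $X$ to be a box for the coefficients together with $\gamma\ge0$. Theorem 3.1(ii) then applies to Algorithm 2.1 with $q=2$. No Haar condition or linear independence is needed.

### 4.2. Linearly many indices

A *dropping rule with memory $\mu$* is any replacement for Steps 3 and 4 that selects $E_{k+1}\subset\bar E_{k+1}$ with $|E_{k+1}|\le\mu$. It may depend on the problem, on $\eta$, and on the whole history. We call it *terminating* if the method stops for every choice of indices in Step 1.

Memory at least $n-1$ is needed in general. To see this, minimize $\sum_jx_j$ over $[0,1]^n$ subject to the $n$ constraints $1-x_j\le0$, with $\eta<1$. We show that this order can be attained for faithfully convex constraints.

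Call a set *$(j,\varepsilon)$-flat* if it lies within distance $\varepsilon$ of an affine subspace of dimension at most $j$.

**Lemma 4.1.** *Let the constraints be faithfully convex. For each $\varepsilon>0$ there is $\delta\in(0,\varepsilon]$ with the following property. Let $H\subset Q$ be compact, convex, and $(j,\delta)$-flat. Let $B\subset\Omega$, with $1\le|B|\le n$, satisfy*

$$H\cap F(B)\ne\emptyset,\qquad \min_{y\in H}\max_{s\in B}g(y,s)\ge0,\qquad \min_{s\in B}\max_{y\in H}g(y,s)\ge\eta.\tag{4.1}$$

*Then there are $0\le j'<j$ and $S\subset B$, with $|S|\le2(j-j')$, such that $(H+\delta\mathbb B)\cap F(S)$ is $(j',\varepsilon)$-flat.*

*Proof.* Suppose there are counterexamples with $\delta\to0$. By compactness and Blaschke's selection theorem, we may assume that $j$ and $|B|$ are constant, that the indices converge to $t_1,\dots,t_{|B|}$, and that the sets $H$ converge in the Hausdorff metric to a compact convex set $H^*$. Then $\dim H^*\le j$, and (4.1) holds in the limit.

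Write $h_l=g(\cdot,t_l)$. Choose an inclusion-minimal nonempty $I$ such that $\max_{l\in I}h_l\ge0$ on $H^*$, and put

$$Z=\{y\in H^*:h_l(y)\le0\ \ \forall l\in I\}\ne\emptyset.$$

Each $h_l$, $l\in I$, vanishes on $Z$. Otherwise, take $z\in Z$ with $h_l(z)<0$. By minimality, some $y\in H^*$ makes all the other functions indexed by $I$ negative. A small step from $z$ toward $y$ then makes all of them negative, contrary to the choice of $I$.

Faithful convexity implies that these functions vanish on $\operatorname{aff}Z$. Each is at least $\eta$ somewhere on $H^*$, so

$$c:=\dim H^*-\dim Z\ge1.$$

A finite convex function that is constant on a line is constant on every parallel line [10, Corollary 8.6.1]. Thus the $h_l$, $l\in I$, descend to the $c$-dimensional quotient of $\operatorname{aff}H^*$ by the directions of $\operatorname{aff}Z$. In this quotient, the image of $H^*$ and the convex sets $\{h_l<0\}$ have no common point. Helly's theorem and minimality give $|I|\le c+1\le2c$.

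Put $j'=j-c\ge\dim Z$. In each counterexample, let $S$ consist of the indices in the positions $I$. The sets $(H+\delta\mathbb B)\cap F(S)$ are uniformly bounded, and all their cluster points lie in $Z$. They are therefore eventually $(j',\varepsilon)$-flat, a contradiction. ∎

**Theorem 4.1.** *If Assumption A holds and every $g(\cdot,s)$ is faithfully convex, then for each $\eta>0$ there is a terminating dropping rule with memory $3n$.*

*Proof.* Set $\varepsilon_0=\eta/(3L)$. For $j=1,\dots,n$, let $\varepsilon_j$ be the $\delta$ that Lemma 4.1 assigns to $\varepsilon_{j-1}$.

We again use layers, which now need not be disjoint. Layer $l$ has an index set $S_l$, a starting point $p_l$, a label $j_l$, and a convex $(j_l,\varepsilon_{j_l})$-flat region $R_l$. We maintain the property that $R_l$ contains all iterates from $p_l$ onward for as long as the layer survives. A permanent layer 0 has $S_0=\emptyset$, $p_0=x^0$, $j_0=n$, and $R_0=Q$.

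After computing $x^{k+1}$ and a basis $B$, let $i$ be the first layer whose region does not contain $x^{k+1}$. If there is none, let $i$ be one more than the number of the last layer. Put $j=j_{i-1}$, and let $H$ be the convex hull of the iterates from $p_{i-1}$ through $x^{k+1}$. Then $H\subset R_{i-1}$ is $(j,\varepsilon_j)$-flat. We have $j\ge1$, since $\|x^{k+1}-x^k\|>3\varepsilon_0$.

Let $B^\circ$ consist of the indices in $B$ whose witnesses are among these iterates. It contains $s^k$. The other indices of $B$ have been retained throughout this part of the run, so their constraints hold on $H$. Every $y\in H\setminus\{x^{k+1}\}$ satisfies $y\prec x^{k+1}=x(B)$, and must therefore violate an index of $B^\circ$. By continuity, $\max_{s\in B^\circ}g(\cdot,s)\ge0$ on all of $H$. Moreover, $x^{k+1}\in H\cap F(B^\circ)$, and the witnesses of $B^\circ$ lie in $H$. Hence $H$ and $B^\circ$ satisfy (4.1).

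Take $S$ and $j'$ from Lemma 4.1. Delete the layers numbered $i$ or higher, and set

$$S_i=S,\qquad p_i=x^{k+1},\qquad j_i=j',\qquad R_i=(H+\varepsilon_j\mathbb B)\cap F(S).$$

This region contains $p_i$, and it is $(j',\varepsilon_{j'})$-flat because $\varepsilon_{j-1}\le\varepsilon_{j'}$. Retain $E_{k+1}=B\cup S_1\cup\dots\cup S_i$, so that $x(E_{k+1})=x^{k+1}$. The labels strictly decrease. Thus $i\le n$, and

$$|E_{k+1}|\le n+2\sum_{l=1}^i(j_{l-1}-j_l)\le3n.$$

While the earlier layers remain unchanged, layer $i$ is rewritten only at an iterate outside $R_i$. That iterate belongs to $F(S_i)$, so its distance from the set $H$ defining $R_i$ exceeds $\varepsilon_n$. This $H$ contains all previous starting points of layer $i$ in the stretch. The starting points are consequently $\varepsilon_n$-separated in $Q$. The count at the end of the proof of Theorem 3.1 now shows that the run is finite. ∎

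This rule uses past iterates and thresholds obtained by compactness. Unlike Algorithm 2.1, it is an existence result.

### 4.3. General convex constraints

**Theorem 4.2.** *Let $n\ge3$. There are constants $c_n,C_n>0$ with the following properties.*

(a) *Under Assumption A, for $0<\eta\le LD$ there is a terminating dropping rule with memory at most $C_n(LD/\eta)^{(n-2)/2}$.*

(b) *There is a fixed problem satisfying Assumption A, with a linear objective and a Slater point, on which every terminating rule has memory at least $c_n\eta^{-(n-2)/2}$ for all small $\eta$. There is also such a problem with $C^\infty$ constraints on which the necessary memory tends to infinity as $\eta\downarrow0$.*

*Proof.* (a) Put $r=\eta/L\le D$. We divide the run into phases, the first of which starts at $x^1$. When a phase starts at an iterate $p$, retain only a basis $B_p$, and keep it throughout the phase.

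The nonempty convex sets $F(B_p)$ and $G=\{y\in X:y\prec p\}$ are disjoint. Choose a hyperplane $\Pi$ that weakly separates them. It contains $p$, since $p\in F(B_p)\cap\operatorname{cl}G$. Let $T$ be the set of points of $Q$ that lie on the side of $F(B_p)$ and within distance $r/2$ of $\Pi$.

The first iterate outside $T$ starts a new phase. Its distance from $G\cup\{p\}$ exceeds $r/2$, and this set contains all earlier phase starts. Hence there are finitely many phases.

Within a phase, let $\pi$ be the orthogonal projection onto $\Pi$, and put $K(E)=\pi(T\cap F(E))$. These sets lie within distance $D$ of $p$. Take a $\delta$-net $Y$ of the sphere in $\Pi$ with center $p$ and radius $2D$, where $\delta=\sqrt{rD}/2$. It can be chosen with $|Y|=O_n((D/r)^{(n-2)/2})$.

Suppose that $x^{k+1}\in T$. For $y\in Y$, put $d_y=\operatorname{dist}(y,K(\bar E_{k+1}))$. Apply Helly's theorem to $\{x\in T:\|\pi x-y\|<d_y\}$ and the constraint sets, as in Proposition 2.1(b). It gives at most $n$ indices of $\bar E_{k+1}$ that already enforce the distance $d_y$. Retain these for every $y\in Y$, together with $B_p$ and a basis of $\bar E_{k+1}$. The memory is at most $n(|Y|+2)$, and none of the distances $\operatorname{dist}(y,K(E_k))$ decreases during the phase.

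We claim that one of them increases by at least $r/4$. Every point of $T\cap F(\bar E_{k+1})$ is farther than $r$ from $x^k$, and $T$ has thickness at most $r/2$. Thus $a=\pi x^k\in K(E_k)$ has distance at least $r/2$ from $K(\bar E_{k+1})$. Let $a'$ be its nearest point in that set, and let $e=(a-a')/\|a-a'\|$.

The ray from $a$ in direction $e$ meets the sphere at distance at least $D$ from $a$. Choose $y\in Y$ within $\delta$ of the intersection point. Then $y-a=\alpha e+w$, where $w\perp e$, $\|w\|\le\delta$, and $\alpha\ge D/2$. It follows that

$$\operatorname{dist}(y,K(E_k))\le\|y-a\|\le\alpha+\frac{\delta^2}{2\alpha}\le\alpha+\frac r4,$$

whereas

$$d_y\ge\langle y-a',e\rangle\ge\alpha+\frac r2.$$

This proves the claim. All these distances are at most $3D$, so each phase is finite.

(b) Write $x=(u,z)\in\mathbb R^{n-1}\times\mathbb R$. Take $f(x)=z$ and $X=\{\|u\|\le1,\ |z|\le10\}$. Let $\psi:\mathbb R\to\mathbb R$ be convex, zero on $(-\infty,0]$, and positive on $(0,\infty)$. The indices are $s=(a,b,c,t)$, with unit vectors $a,b\in\mathbb R^{n-1}$ and $c,t\in[0,1]$. Define

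$$g(x,s)=\psi(\langle a,u\rangle-c)+t\big(\|u-b\|^2-5\big)-z.$$

Assumption A holds, and $(0,1)$ is a Slater point.

Suppose that $\eta<1$ and that $\gamma\in(0,1]$ satisfies $\psi(\gamma)>\eta$. A maximal separated subset of the unit sphere gives unit vectors $a_1,\dots,a_N$ with

$$\langle a_i,a_j\rangle\le1-\gamma\quad(i\ne j),\qquad N\ge c_n'\gamma^{-(n-2)/2},$$

where $c_n'>0$ depends only on $n$. We construct an infinite run against any rule with memory at most $N-2$.

Put $t_k=6^{-k}$ and $i_0=1$. At iteration $k$, add

$$s^k=(a_{i_k},\,a_{i_{k+1}},\,1-\gamma,\,t_k).$$

Here $i_{k+1}$ is chosen to differ from $i_k$ and from every $i_l$ with $s^l\in E_k$. This is possible because $|E_k|\le N-2$.

The new constraint implies $z\ge-5t_k$, with equality only at $u=a_{i_{k+1}}$. It holds at $(a_{i_{k+1}},-5t_k)$. At this point, each retained constraint $s^l$ has value at most $-t_l+5t_k<0$. Hence

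$$x^{k+1}=(a_{i_{k+1}},-5t_k)$$

is the unique solution of the subproblem.

All these additions are admissible. The point $x^0$ has $z=-10$, so $g(x^0,s^0)\ge5$. For $k\ge1$,

$$g(x^k,s^k)\ge\psi(\gamma)-5t_k+5t_{k-1}>\eta.$$

Thus every terminating rule has memory at least $N-1$.

The first assertion follows with $\psi(\tau)=\max\{\tau,0\}$ and $\gamma=2\eta$. For the second, take the $C^\infty$ function given by $\psi(\tau)=\int_0^\tau e^{-1/v}\,dv$ for $\tau>0$, and let $\gamma\downarrow0$ slowly enough that $\psi(\gamma)>\eta$. ∎

In the runs constructed in (b), every subproblem after the initial one has a unique solution. The lower bound is therefore independent of how ties are broken.

## 5. Concluding remarks

With a modified dropping rule, faithful convexity can replace strict convexity of the constraints in the termination theorem of [14], and the subproblem size remains independent of $\eta$. For $n\ge3$, smoothness alone cannot replace it, whatever dropping rule is used.

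The results have some limits. Subproblems are solved exactly. The exponent in the iteration bound is large, and we do not claim that it is sharp. The lower bound concerns arbitrary η-violated indices and subproblems formed from the original functions. It does not address special adding rules, linearization, or regularization. We have made no numerical experiments. It remains to find a rule as simple as Algorithm 2.1 that attains the linear memory of Theorem 4.1.
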